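# How Rough Can the Target Be? A Sharp Regularity Threshold for Physics-Informed Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed kernel methods (PIKS) learn a function from samples of its values and of a differential operator applied to it. For an operator of order $s$, they are known to be consistent when the target has $s$ square-integrable derivatives. Weak solutions often have fewer. In this paper, we determine how many are needed. For operators with $\alpha$-Hölder coefficients whose leading part has bounded divergence, PIKS learns every weak solution of smoothness at least $s-\alpha$. In dimension at least three, this threshold is optimal: below it, we construct exact solutions that PIKS misses with every kernel, although ordinary kernel regression learns them. For incompressible convection, the estimator can converge to almost zero while the target has almost unit norm and is the vanishing-diffusivity limit. Above the threshold, we find the optimal exponent in the source condition for Matérn kernels. The lower bounds come from a self-similar flow modeled on a counterflow heat exchanger.

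**Keywords:** physics-informed machine learning, kernel methods, universal consistency, weak solutions, lower bounds

## 1 Introduction

Physics-informed learning adds the residual of a differential equation to a regression loss. The residual is evaluated pointwise, so the model must be smooth. The function being learned need not be. A temperature carried by a rough flow, for instance, may solve its equation only in the weak sense.

Bona-Pellissier, Meanti, Santacesaria and Rosasco (2026) addressed part of this mismatch. They proved that their estimator, PIKS, learns both a target $u^*$ and its image $\mathcal Du^*$, even when $u^*$ lies outside the reproducing kernel Hilbert space (RKHS). For a differential operator of order $s$ with continuous coefficients, their result covers targets in $H^s$. It is natural to ask whether it extends to weak solutions, for which $\mathcal Du^*$ is a bounded function although the individual derivatives of order $s$ are not functions at all.

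We show that the answer depends on the Hölder exponent $\alpha$ of the coefficients, and that exactly $\alpha$ derivatives can be saved. Section 2 describes the problem and earlier work, and Section 3 recalls the estimator. Section 4 states the results, Section 5 explains the construction, and the appendices contain the proofs. Our contributions are the following.

1. We prove that $s-\alpha$ is the regularity threshold for consistency, for every order $s$ (Theorem 1). The negative half applies to every smooth model, including neural networks. In particular, the hypothesis $u^*\in H^s$ is optimal for continuous coefficients.
2. We show that for the convection equation the failure can be almost total (Theorem 2). It occurs even in the range of exponents where Hölder solutions are unique and conserve energy.
3. We find the optimal source exponent for Matérn kernels above the threshold, with a matching lower bound on the error in terms of the regularization parameter (Theorem 3).

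## 2 Physics-informed statistical learning with weak solutions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write a linear operator of order $s\ge1$ as

$$
\mathcal Du=\sum_{|\gamma|=s-1}b_\gamma\cdot\nabla\partial^\gamma u+\sum_{|\gamma|\le s-1}c_\gamma\,\partial^\gamma u, \tag{1}
$$

with continuous vector fields $b_\gamma$ and continuous functions $c_\gamma$. When each $\operatorname{div}b_\gamma$ is bounded, the identity

$$
b\cdot\nabla g=\operatorname{div}(bg)-g\operatorname{div}b
$$

extends $\mathcal D$ to a continuous map from $H^{s-1}(\Omega)$ to distributions. We call $u^*\in H^{s-1}(\Omega)$ a *weak solution* if $q:=\mathcal Du^*$ belongs to $L^2(\Omega)$.

We observe two independent i.i.d. samples, $(x_i,y_i)_{i\le n}$ and $(z_j,w_j)_{j\le m}$, from the model

$$
Y=u^*(X)+\varepsilon_Y,\qquad W=q(Z)+\varepsilon_W .
$$

Here $X\sim\rho_X$ and $Z\sim\rho_Z$ take values in $\overline\Omega$. The noises are centered and independent of the sites, and they may be zero. The error of a function $u$ is measured by

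$$
\mathcal E(u)^2=\|u-u^*\|_{L^2(\rho_X)}^2+\|\mathcal Du-q\|_{L^2(\rho_Z)}^2 .
$$

### 2.1 Solving the convection equation

Our main example lives on $\Omega=(0,1)\times Q$, where $Q=(-\frac12,\frac12)^3$. It is the equation

$$
\mathcal Du=\partial_tu+b\cdot\nabla_xu=0,\qquad \operatorname{div}_xb=0, \tag{2}
$$

with $b$ vanishing near $[0,1]\times\partial Q$. We take $\rho_Z$ uniform on $\Omega$ and consider three *standard designs*, in which $\rho_X$ is uniform on $\Omega$, on $\{0\}\times Q$, or on $\partial\Omega$. The first is a regression problem. In the second, the estimator is a solver for the initial value problem.

### 2.2 Related settings

**Kernel methods.** Doumèche et al. (2024) and Brogat-Motte et al. (2026) quantify the benefit of physical information for targets in the RKHS. Baptista et al. (2025) handle rough forcing through a weak formulation of the loss. The closest result is the consistency theorem of Bona-Pellissier et al. (2026). We use their statistical analysis without change.

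**Failures of residual minimization.** Luo and Zhou (2023) show that a pointwise residual can miss the weak solution of an elliptic equation with discontinuous coefficients. Esteve-Yagüe, Tsai and Osher (2026) exhibit a failure for entropy solutions of conservation laws. Our equations are linear, and both the coefficients and the solutions are Hölder continuous.

**Weak and strong solutions.** The question whether a weak solution is a limit of smooth functions with converging residuals goes back to Friedrichs (1944); see also Hörmander (1961). Our upper bounds use Friedrichs' commutator argument, in the form familiar from DiPerna and Lions (1989) and Constantin, E and Titi (1994). That argument is classical. Our main contribution is to show that no other approximation does better in general.

**Transport by rough fields.** Bouchut and Crippa (2006) proved that smooth approximability of all $L^2$ solutions of a transport equation is equivalent to forward and backward uniqueness. It is also equivalent to all solutions being *renormalized*, meaning that $F(u)$ is a solution along with $u$. These properties can fail for rough fields (Alberti, Bianchini and Crippa, 2014; Crippa et al., 2014).

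For a $C^{0,\alpha}$ field and a $C^{0,\beta}$ solution, the established dividing line is the Obukhov–Corrsin relation $\alpha+2\beta=1$. Above it, such solutions are unique and conserve their $L^2$ norm (Drivas et al., 2022). Below it, anomalous dissipation occurs (Colombo, Crippa and Sorella, 2023). Thus examples in which the solution loses energy cannot reach the region

$$
\alpha+\beta<1<\alpha+2\beta . \tag{3}
$$

For a different class of fields, Franchi and Johansson (2026) construct a renormalized solution with unbounded convolution commutators. Our examples rule out every smooth approximation. To our knowledge, they are the first to do so in the region (3).

**Fractal examples.** The idea of concentrating the variation of a function on a fractal comes from Whitney (1935). Pairing such a function with a divergence-free field to disprove density of smooth functions is a standard method for Lavrentiev gaps; see Balci, Diening and Surnachev (2020), who develop an example of Zhikov.

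## 3 The PIKS estimator and its limit

Let $K\in C^{2s}(\overline\Omega\times\overline\Omega)$ be a kernel, so that its RKHS $\mathcal H$ embeds in $C^s(\overline\Omega)$. The PIKS estimator is

$$
\widehat u_\lambda=\operatorname*{arg\,min}_{u\in\mathcal H}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac1m\sum_{j=1}^m(\mathcal Du(z_j)-w_j)^2+\lambda\|u\|_{\mathcal H}^2 .
$$

Its population counterpart $u_\lambda$ minimizes $\mathcal E(u)^2+\lambda\|u\|_{\mathcal H}^2$. Put $N=\min(n,m)$. We write $\widehat u$ for the estimator along any sequence $\lambda=\lambda_{n,m}$ such that

$$
\lambda\to0,\qquad \frac{\log N}{\lambda^3N}\to0\qquad\text{as }n,m\to\infty .
$$

Define $A_\rho:\mathcal H\to L^2(\rho_X)\times L^2(\rho_Z)$ by $A_\rho u=(u,\mathcal Du)$, and let $\Pi$ be the orthogonal projection onto the closure of its range. The *source condition* with exponent $r\in(0,1]$ states that $(u^*,q)\in\operatorname{ran}(A_\rho A_\rho^*)^r$.

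**Proposition 1** (Bona-Pellissier et al., 2026, Appendices C.4–C.6). *Suppose that the labels are bounded.*

*(a) Almost surely, $A_\rho\widehat u\to\Pi(u^*,q)$.*

*(b) Under the source condition, $\mathcal E(u_\lambda)\le C\lambda^r$. If also $r\le\frac12$ and $\lambda=N^{-1/2}$, then $\mathcal E(\widehat u_\lambda)=O_{\mathbb P}(N^{-r/2})$.*

These statements are proved there for an arbitrary pair of bounded regression functions, so they apply to weak solutions.

## 4 Theoretical analysis

### 4.1 Functional assumptions

Throughout, $\alpha,\beta\in[0,1]$, and $C^{k,0}$ means $C^k$. The following assumptions are in force.

**Assumption 1** (Coefficients). In (1), $b_\gamma,c_\gamma\in C^{0,\alpha}(\overline\Omega)$ and $\operatorname{div}b_\gamma\in L^\infty(\Omega)$.

This includes every operator with Lipschitz coefficients, as well as (2) with a Hölder velocity.

**Assumption 2** (Sampling). The law $\rho_Z$ has a bounded density. Either $\rho_X$ has a bounded density, or $u^*$ is continuous on $\overline\Omega$.

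**Assumption 3** (Bounded data). The functions $u^*$ and $q$ are bounded, and so are the noises.

We call $K$ *universal* if every function in $C_c^\infty(\mathbb R^d)$ can be approximated in $C^s(\overline\Omega)$ by elements of $\mathcal H$. This holds for the $C_0^s$-universal kernels used by Bona-Pellissier et al., including the Gaussian kernel and Matérn kernels of index greater than $s$.

We measure smoothness in the Nikolskii class $\mathcal N^{s-1,\beta}$. It consists of the functions $u\in H^{s-1}(\Omega)$ for which

$$
\|\partial^\gamma u(\cdot+y)-\partial^\gamma u\|_{L^2(\Omega\cap(\Omega-y))}\le C|y|^\beta\qquad(|\gamma|\le s-1,\ y\in\mathbb R^d).
$$

Its smoothness index is $\sigma=s-1+\beta$. It contains both $H^\sigma(\Omega)$ and $C^{s-1,\beta}(\overline\Omega)$.

### 4.2 Main result

**Theorem 1.** *Let $s\ge1$.*

*(i) Suppose $\alpha+\beta\ge1$, that is, $\sigma\ge s-\alpha$. For every universal kernel and every weak solution $u^*\in\mathcal N^{s-1,\beta}$, we have $\mathcal E(\widehat u)\to0$ almost surely.*

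*(ii) Suppose $\alpha+\beta<1$ and $d\ge3$, and let $\Omega=(-\frac12,\frac12)^d$. There exist a divergence-free field $b\in C^{0,\alpha}$ and a target $u^*\in C^{s-1,\beta}$, both smooth outside a compact null set, such that the operator $\mathcal D=b\cdot\nabla\partial_d^{s-1}$ satisfies $\mathcal Du^*=0$ and*

$$
\phi_j\in H^s(\Omega),\quad\|\phi_j-u^*\|_{L^2}\to0\quad\Longrightarrow\quad\|\mathcal D\phi_j\|_{L^2}\to\infty . \tag{4}
$$

*Consequently, for uniform $\rho_X$ and $\rho_Z$, there is $c>0$ such that for every $C^{2s}$ kernel, almost surely,*

$$
\liminf\|\widehat u-u^*\|_{L^2(\Omega)}\ge c .
$$

Part (i) is proved in Appendix B and part (ii) in Appendix D.1. For Lipschitz coefficients, (i) covers all weak solutions in $H^{s-1}$. For continuous coefficients, (ii) shows that $H^s$ cannot be replaced by any $H^\sigma$ with $\sigma<s$.

**Remark: correct physics can destroy consistency.** The target in (ii) is continuous, so kernel ridge regression with a universal kernel learns it from the values alone (Steinwart and Christmann, 2008). Adding the equation that it satisfies makes the estimator inconsistent. By (4), this remains true for any fixed positive weight on the residual. The implication (4) also applies to neural networks with smooth activations, however they are trained: if they learn the values, their residuals diverge.

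### 4.3 Data on the boundary: the convection equation

Above the threshold, an energy estimate turns Theorem 1 into convergence at every time.

**Corollary 2.** *Let $\alpha+\beta\ge1$, and let $u^*\in C^{0,\beta}(\overline\Omega)$ solve (2) weakly with $b\in C^{0,\alpha}(\overline\Omega)$. For each standard design and every universal kernel, almost surely,*

$$
\sup_{0\le t\le1}\|\widehat u(t)-u^*(t)\|_{L^2(Q)}\to0 .
$$

Below the threshold, one might hope that only unphysical solutions are missed, or that the error is small. The next result excludes both possibilities.

**Theorem 2.** *Let $\alpha+\beta<1$ and $0<\epsilon<1$. There exist a steady divergence-free field $b\in C^{0,\alpha}$ and a function $\theta\in C^{0,\beta}$, both compactly supported in $Q$, with $|\theta|\le1$ and $\|\theta\|_{L^2(Q)}\ge1-\epsilon$, such that $u^*(t,x)=\theta(x)$ has the following properties.*

*(i) For every $F\in C^1(\mathbb R)$, the function $F(u^*)$ solves (2) weakly.*

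*(ii) Let $u_\kappa$ solve $\mathcal Du_\kappa=\kappa\Delta_xu_\kappa$ with initial value $\theta$ and zero Dirichlet data. Then $u_\kappa\to u^*$ in $C([0,1];L^2(Q))$ as $\kappa\to0$.*

*(iii) For each standard design and every $C^2$ kernel, almost surely,*

$$
\limsup_{n,m\to\infty}\ \sup_{0\le t\le1}\|\widehat u(t)\|_{L^2(Q)}\le\epsilon .
$$

The corollary is proved in Appendix B and the theorem in Appendix D.2. In particular, PIKS can miss the initial condition even when that condition is observed directly and without noise. At the Kolmogorov exponent $\alpha=\frac13$, uniqueness and conservation hold for $\beta>\frac13$, whereas consistency requires $\beta\ge\frac23$.

### 4.4 Convergence rates

For the Laplacian on the torus, Bona-Pellissier et al. (2026) showed that smoothness $\sigma$ corresponds to the source exponent $(\sigma-2)/(2(\tau-2))$, where $\mathcal H=H^\tau$. They left other operators for future work. For weak solutions, the worst-case formula has the same shape, with the order of the operator replaced by $s-\alpha$.

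**Theorem 3.** *Let $\rho_X$ and $\rho_Z$ be uniform on $\Omega$. Let $K$ be a Matérn kernel with $\mathcal H=H^\tau(\Omega)$ up to equivalent norms, where $\tau>s+d/2$. Suppose $\alpha+\beta>1$ and $\beta<1$, and set*

$$
r_*=\frac{\sigma-(s-\alpha)}{2\,(\tau-(s-\alpha))} .
$$

*(i) Every $u^*\in\mathcal N^{s-1,\beta}$ with $\mathcal Du^*=0$ satisfies the source condition for all $0<r<r_*$. In particular, $\lambda=N^{-1/2}$ gives $\mathcal E(\widehat u_\lambda)=O_{\mathbb P}(N^{-r/2})$.*

*(ii) Let $d\ge3$, $\Omega=(-\frac12,\frac12)^d$ and $r_*<r\le1$. There exist an operator satisfying Assumption 1 and a target $u^*\in C^{s-1,\beta}$ with $\mathcal Du^*=0$ for which the source condition with exponent $r$ fails. Moreover, for some $c>0$,*

$$
\mathbb E\,\mathcal E(\widehat u_\lambda)\ge c\lambda^r\qquad\text{for all }n,m\ge1\text{ and }0<\lambda\le1 .
$$

The two parts are proved in Appendices B and D.3.

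## 5 How the counterexample works

This section is informal. A counterflow heat exchanger has two streams running in opposite directions. One enters cold and leaves hot, while the other enters hot and leaves cold. The total flux at each temperature is balanced, so from outside the device looks like pure transport.

We build an exchanger from $MJ$ copies of itself, each $L$ times smaller. They form $M$ stages in series, with $J$ copies in parallel at each stage. Every copy handles a fraction $1/M$ of the temperature difference and a fraction $1/J$ of the flux. The connecting pipes have constant temperature, and in dimension three they can be kept apart.

A $C^{0,\beta}$ temperature needs $M\approx L^\beta$. A $C^{0,\alpha}$ velocity needs $J\approx L^{d-1+\alpha}$. The copies fit when $MJ\ll L^d$, which is the condition $\alpha+\beta<1$.

After infinitely many refinements, all heat exchange takes place on a null set. A smooth function cannot use that set. To go from cold to hot along the first stream, it must vary inside the pipes, and the residual detects this variation.

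## 6 Conclusions

Hölder continuity of the coefficients lowers the smoothness required by PIKS from $s$ to $s-\alpha$, and no further in general. The same number determines the optimal source exponent for Matérn kernels. The obstruction comes from the pointwise residual, so changing the kernel cannot remove it.

These are worst-case statements over a class of operators, and a particular operator may behave better. Our construction needs three spatial dimensions, and we do not settle the planar case. Theorem 3 determines the bias exponent, but not the minimax rate over all estimators. It would also be useful to find a tractable loss that is consistent throughout the region (3). Theorem 2(ii) suggests adding a slowly vanishing diffusion to the operator.

## Appendix A. Notation

Unmarked norms and inner products are those of $L^2$ with Lebesgue measure. The norm of $L^2(\rho_X)\times L^2(\rho_Z)$ is $\|\cdot\|_\rho$. The open unit ball is $B$, the coordinate vectors are $e_1,\dots,e_d$, and $Q=(-\frac12,\frac12)^d$. An identity holds *near* a set if it holds on a neighborhood of that set. Constants $c,C>0$ may depend on all fixed data, but not on the scales $h,k,\kappa,\lambda$ or the sample sizes.

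## Appendix B. Approximation above the threshold

**Lemma 3.** *Let $u\in\mathcal N^{s-1,\beta}$ and $q=\mathcal Du\in L^2(\Omega)$. For small $h>0$, there are functions $u_h\in C_c^\infty(\mathbb R^d)$ such that:*

*(a) $u_h\to u$ in $H^{s-1}(\Omega)$, with error at most $Ch^\beta$, and uniformly on $\overline\Omega$ if $u$ is continuous there;*

*(b) $\|\mathcal Du_h\|\le C(\|q\|+h^{\alpha+\beta-1})$;*

*(c) $\|u_h\|_{H^\tau(\Omega)}\le Ch^{\sigma-\tau}$ for each fixed $\tau\ge s$.*

*Proof.* Since $\Omega$ is Lipschitz, there are finitely many $\eta_i,\varphi_i\in C_c^\infty(\mathbb R^d)$ with $\sum\eta_i=1$ near $\overline\Omega$ and $\int\varphi_i=1$, such that

$$
x+hy\in\Omega\quad\text{for }x\in\overline\Omega\cap\operatorname{supp}\eta_i,\ \ y\in\operatorname{supp}\varphi_i,\ \ h\text{ small}.
$$

Near the boundary, one takes $\varphi_i$ supported in an interior cone. Extend functions by zero, and put

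$$
M_ig(x)=\int\varphi_i(y)g(x+hy)\,dy,\qquad u_h=\sum_i\eta_iM_iu .
$$

All estimates for $M_i$ below are taken on $\Omega\cap\operatorname{supp}\eta_i$. There, $M_i$ commutes with distributional derivatives. This gives (a).

For a field $b$ as in Assumption 1 and $g\in L^2(\Omega)$, integration by parts gives

$$
b\cdot\nabla M_ig(x)-M_i(b\cdot\nabla g)(x)=\int k_h(x,y)g(x+hy)\,dy,
$$

where

$$
k_h(x,y)=h^{-1}\operatorname{div}_y\big[\varphi_i(y)\big(b(x+hy)-b(x)\big)\big].
$$

We have $|k_h|\le Ch^{\alpha-1}$ and $\int k_h\,dy=0$. We may therefore replace $g(x+hy)$ by $g(x+hy)-g(x)$. For $g=\partial^\gamma u$ with $|\gamma|=s-1$, the commutator thus has $L^2$ norm at most $Ch^{\alpha+\beta-1}$. The lower-order commutators $c_\gamma M_i\partial^\gamma u-M_i(c_\gamma\partial^\gamma u)$ have norm at most $Ch^\alpha$. Hence

$$
\|\mathcal DM_iu-M_iq\|\le Ch^{\alpha+\beta-1}.
$$

The operators $[\mathcal D,\eta_i]$ have order $s-1$ and bounded coefficients, and they sum to zero on $\Omega$. Consequently,

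$$
\mathcal Du_h=\sum_i\eta_i\,\mathcal DM_iu+\sum_i[\mathcal D,\eta_i](M_iu-u).
$$

The second sum has norm at most $Ch^\beta$, which proves (b).

Finally, for $g=\partial^\gamma u$ with $|\gamma|=s-1$, and for $|\gamma'|\ge1$,

$$
\partial^{\gamma'}M_ig(x)=(-h)^{-|\gamma'|}\int\partial^{\gamma'}\varphi_i(y)\big(g(x+hy)-g(x)\big)\,dy .
$$

This has norm at most $Ch^{\beta-|\gamma'|}$. We obtain (c) for integer $\tau\ge s$, and interpolation gives the other values. ∎

**Corollary 4.** *If also $\alpha+\beta\ge1$, there are $\phi_j\in C_c^\infty(\mathbb R^d)$ with $\phi_j\to u$ and $\mathcal D\phi_j\to q$ in $L^2(\Omega)$. The first convergence is uniform if $u$ is continuous on $\overline\Omega$.*

*Proof.* By (a), $\mathcal Du_h\to q$ in distributions. By (b), the convergence is weak in $L^2$. Mazur's lemma gives convex combinations $\phi_j$ of the functions $u_h$, $h\le1/j$, for which it is strong. These combinations inherit the convergence in (a). ∎

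**Proof of Theorem 1(i).** By Corollary 4 and Assumption 2, $(\phi_j,\mathcal D\phi_j)\to(u^*,q)$ in $\|\cdot\|_\rho$. By universality, each pair $(\phi_j,\mathcal D\phi_j)$ belongs to $\overline{\operatorname{ran}A_\rho}$. Thus $\Pi(u^*,q)=(u^*,q)$, and Proposition 1(a) applies. ∎

**Proof of Corollary 2.** For $u\in C^1(\overline\Omega)$, incompressibility gives $\frac12\frac d{dt}\|u(t)\|^2=\langle\mathcal Du(t),u(t)\rangle$. Hence

$$
\|u(t')\|\le\|u(t)\|+\|\mathcal Du\|_{L^2(\Omega)}\qquad(0\le t,t'\le1). \tag{5}
$$

Each standard design has the form $\rho_X=\nu\otimes dx+\rho'$. Here $\nu$ is a measure on $[0,1]$ with mass between $\frac14$ and $1$, and $\rho'$ is carried by $[0,1]\times\partial Q$. Averaging (5) over $t$ with respect to $\nu$ gives

$$
\sup_t\|u(t)\|\le2\|u\|_{L^2(\rho_X)}+\|\mathcal Du\|\le\sqrt5\,\|(u,\mathcal Du)\|_\rho . \tag{6}
$$

Apply (6) to $\widehat u-\phi_j$ and let $j\to\infty$. We get $\sup_t\|\widehat u(t)-u^*(t)\|\le\sqrt5\,\mathcal E(\widehat u)$, which tends to zero by Theorem 1(i). ∎

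**Proof of Theorem 3(i).** Use $u_h$ as a competitor, with $h$ a small constant multiple of $\lambda^{1/(2(\tau-s+\alpha))}$. Lemma 3 yields, for $0<\lambda\le1$,

$$
\mathcal E(u_\lambda)^2+\lambda\|u_\lambda\|_{\mathcal H}^2\le C\big(h^{2(\alpha+\beta-1)}+\lambda h^{2(\sigma-\tau)}\big)\le C\lambda^{2r_*}. \tag{7}
$$

Let $\mathsf m$ be the spectral measure of $A_\rho A_\rho^*$ associated with $(u^*,0)$. The left side of (7) equals $\int\frac\lambda{\lambda+t}\,d\mathsf m(t)$. Therefore $\mathsf m([0,\lambda])\le C\lambda^{2r_*}$. Summing over dyadic intervals gives $\int t^{-2r}d\mathsf m(t)<\infty$ for $r<r_*$, which is the source condition. Since $r_*<\frac12$, Proposition 1(b) gives the rate. ∎

## Appendix C. The counterflow exchanger

All the lower bounds follow from one statement.

**Proposition 5.** *Fix integers $d\ge3$ and $s,p\ge1$. Let $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$, and let $0<\epsilon<\frac12$. There exist $L\ge2$, a function $w\in C_c^\infty(Q)$, a compact null set $\Sigma\subset Q$, smooth vector fields $b_k$, and smooth functions $U_k,v_k$, for $k\ge0$, with the following properties. Write $h_k=L^{-k}$ and $\theta_k=\partial_d^{s-1}U_k$.*

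*(P1) The supports of $b_k$ and $U_k$ lie in a fixed compact subset of $Q$, and $\operatorname{div}b_k=0$, $b_k\cdot\nabla\theta_k=0$.*

*(P2) For $0\le j\le s$,*

$$
\|b_{k+1}-b_k\|_{C^j}\le Ch_k^{\alpha_0-j},\qquad\|U_{k+1}-U_k\|_{C^j}\le Ch_k^{s-1+\beta_0-j}.
$$

*On every compact set disjoint from $\Sigma$, these differences vanish for large $k$.*

*(P3) We have $|v_k|\le C$. For $1\le t\le p$ and $\psi\in H^t(Q)$,*

$$
\big|\langle w,\psi\rangle-\langle v_k,b_k\cdot\nabla\psi\rangle\big|\le Ch_k^{t-1+\alpha_0}\|\psi\|_{H^t(Q)} .
$$

*(P4) We have $\langle w,\theta_k\rangle\ge\frac12$.*

*(P5) If $s=1$, then $|\theta_k|\le1$, both $w$ and $\theta_k$ are within $\epsilon$ of $\operatorname{sgn}x_1$ in $L^2(Q)$, and*

$$
\|b_{k'}(\theta_{k'}-\theta_k)\|_\infty\le Ch_k^{\alpha_0+\beta_0}\qquad(k'\ge k).
$$

In the language of Section 5, $\theta_k$ is the temperature and $v_k$ distinguishes the two streams.

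### C.1 Geometry

Set

$$
M=\lceil L^{\beta_0}\rceil,\qquad J=\lceil L^{d-1+\alpha_0}\rceil,\qquad\mu=L^{d-1}/J .
$$

Then $\mu\le L^{-\alpha_0}$ and $M^{-1}\le L^{-\beta_0}$. Because $\alpha_0+\beta_0<1$, we have $MJ=o(L^d)$. We can therefore fix a large $L$ and $MJ$ maps $S_a(x)=x_a+x/L$ such that the balls $S_a(2B)$ are disjoint subsets of $\frac12B$. Assign a stage $l(a)\in\{1,\dots,M\}$ to each index, with $J$ indices per stage.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,\infty)$. Define

$$
\Theta^\circ=(\theta^\circ,v^\circ)=(\chi(x_1),\chi(x_2)),\qquad
\Theta^a=\Big(\frac{l(a)-1+\theta^\circ\circ S_a^{-1}}M,\ v^\circ\circ S_a^{-1}\Big).
$$

For $i,j\in\{0,1\}$, let $p_{ij}=2^{-1/2}(2i-1,2j-1,0,\dots,0)$. We call the points $p_{ij}$ and $S_ap_{ij}$ *terminals*. Near $p_{ij}$, the map $\Theta^\circ$ is constant and equals $(i,j)$. Near $S_ap_{ij}$, the map $\Theta^a$ is constant and equals $((l(a)-1+i)/M,j)$. We call these constants the *values* of the terminals.

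For $0\le l\le M$ and $j\in\{0,1\}$, let $E_{lj}$ be the set of terminals with value $(l/M,j)$. All terminals lie on the boundary of the connected open set $G=B\setminus\bigcup_aS_a\overline B$.

**Lemma 6.** *There are disjoint compact connected sets $\Gamma_{lj}$ with $E_{lj}\subset\Gamma_{lj}\subset G\cup E_{lj}$, and a smooth map $\overline\Theta=(\overline\theta,\overline v)$ on $\mathbb R^d$, such that*

$$
\overline\Theta=\Theta^\circ\text{ near }\mathbb R^d\setminus B,\qquad
\overline\Theta=\Theta^a\text{ near }S_a\overline B,\qquad
\overline\Theta=(l/M,j)\text{ near }\Gamma_{lj}. \tag{8}
$$

*Moreover, $\overline\theta-\theta^\circ=\partial_d^{s-1}\Psi$ for some $\Psi\in C_c^\infty(B)$. We have $0\le\overline v\le1$, and $0\le\overline\theta\le1$ if $s=1$.*

*Proof.* Attach to each terminal a short radial segment pointing into $G$, keeping these segments disjoint. Treat the pairs $(l,j)$ one at a time. Join the free ends belonging to $E_{lj}$ by polygonal paths in $G$ that avoid the segments and paths of all other pairs. This is possible because removing finitely many segments does not disconnect a connected open subset of $\mathbb R^d$ when $d\ge3$. The resulting unions are the sets $\Gamma_{lj}$.

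Two of the closed sets in (8) can meet only at a terminal, and their prescribed maps agree near that terminal. Around each point of $\mathbb R^d$, choose a ball so small that it meets only those closed sets containing the point, and that their prescribed maps agree on it. Assign the common map to the ball, or zero if there is none. A locally finite partition of unity glues these maps into a smooth map with values in $[0,1]^2$ that satisfies (8). This finishes the case $s=1$.

For $s\ge2$, we correct $g=\overline\theta-\theta^\circ\in C_c^\infty(B)$ inside the open set $G'=G\setminus\bigcup\Gamma_{lj}$. Write $x=(x',x_d)$. A line parallel to $e_d$ that meets $B$ leaves it at a point with $x_d>0$. That point is not a terminal, so the line meets $G'$ just before leaving.

By compactness, the projection of $\operatorname{supp}g$ is covered by the bases of finitely many open boxes $R_\iota\times I_\iota$ with closures in $G'$. Let $\eta_\iota(x')$ be a subordinate partition of unity on this projection. Choose $\zeta_{\iota j}\in C_c^\infty(I_\iota)$ with $\int\zeta_{\iota j}(t)t^i\,dt=\delta_{ij}$ for $0\le i,j\le s-2$. Subtract from $\overline\theta$ the function

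$$
\sum_{\iota,j}\eta_\iota(x')\,\zeta_{\iota j}(x_d)\int g(x',t)\,t^j\,dt .
$$

This preserves (8). The new $g$ has vanishing moments of orders $0,\dots,s-2$ on every line parallel to $e_d$. Since $B$ is convex, its $(s-1)$-fold primitive along these lines belongs to $C_c^\infty(B)$. ∎

Choose $0<\delta<\frac18$, and let $P_{ij}$ be the open ball of radius $\delta$ about $p_{ij}$. We call the balls $P_{ij}$ and $S_aP_{ij}$ *ports*. We take $\delta$ so small that $\overline\Theta$ is constant on every port. Put

$$
P=\bigcup_{i,j}P_{ij},\qquad O=B\cup P,\qquad\Lambda=\overline B\setminus P .
$$

Then $\overline\Theta=\Theta^\circ$ outside $\Lambda$, and $\overline\Theta=\Theta^a$ on $S_aO$. Also, $P\subset\{|x_1|>\frac12\}$.

Choose $f_{ij}\in C_c^\infty(P_{ij})$ with integral one, and set

$$
f=(f_{01}-f_{11})-(f_{00}-f_{10}),\qquad f^a=L^df\circ S_a^{-1}.
$$

**Lemma 7.** *There is a smooth field $\overline b$, compactly supported in $O\setminus\bigcup_aS_a\Lambda$, such that $\overline\Theta$ is locally constant near its support and*

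$$
\operatorname{div}\overline b=f-\frac1J\sum_af^a . \tag{9}
$$

*Proof.* Consider the open set of points in $O\setminus\bigcup_aS_a\Lambda$ near which $\overline\Theta=(l/M,j)$. Let $W_{lj}$ be its component containing $\Gamma_{lj}$. This component contains every port centered in $E_{lj}$.

Let $g_{lj}$ be the part of the right side of (9) supported in those ports. We claim that $\int g_{lj}=0$. For $j=1$, there is a contribution $+1$. It comes from $P_{01}$ if $l=0$, and otherwise from the $J$ ports $S_aP_{11}$ with $l(a)=l$. There is also a contribution $-1$. It comes from $P_{11}$ if $l=M$, and otherwise from the $J$ ports $S_aP_{01}$ with $l(a)=l+1$. For $j=0$, the signs are reversed.

By Proposition 10, $g_{lj}$ is the divergence of a field in $C_c^\infty(W_{lj})$. Let $\overline b$ be the sum of these fields. ∎

### C.2 Refinement

**Definition 1.** An *exchanger* is a smooth triple $(b,\theta,v)$ on $\mathbb R^d$ such that $b$ is compactly supported in $O$ and

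$$
(\theta,v)=\Theta^\circ\text{ outside }\Lambda,\qquad\operatorname{div}b=f,\qquad b\cdot\nabla\theta=0 .
$$

Its *leak* is the function $\omega=b\cdot\nabla v$.

**Lemma 8.** *If $(b,\theta,v)$ is an exchanger, then so is its refinement*

$$
b'=\overline b+\mu\sum_ab\circ S_a^{-1},\quad
\theta'=\overline\theta+\frac1M\sum_a(\theta-\theta^\circ)\circ S_a^{-1},\quad
v'=\overline v+\sum_a(v-v^\circ)\circ S_a^{-1}.
$$

*The new leak is $\omega'=\mu L\sum_a\omega\circ S_a^{-1}$. If $\vartheta$ is the second component of another exchanger, then*

$$
b'(\theta'-\vartheta')=\frac\mu M\sum_a\big[b(\theta-\vartheta)\big]\circ S_a^{-1}. \tag{10}
$$

*Proof.* The conditions on the support and outside $\Lambda$ are immediate. Since $\mu L=L^d/J$, equation (9) gives $\operatorname{div}b'=f$.

Near the support of $\overline b$, the sums defining $\theta'$ and $v'$ vanish, and $\overline\Theta$ is locally constant. Hence $\overline b\cdot\nabla\theta'$, $\overline b\cdot\nabla v'$ and $\overline b(\theta'-\vartheta')$ are all zero.

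The field $b\circ S_a^{-1}$ is supported in the open set $S_aO$. There,

$$
\theta'=\frac{l(a)-1+\theta\circ S_a^{-1}}M,\qquad v'=v\circ S_a^{-1}. \tag{11}
$$

The remaining claims follow from (11) and the chain rule. ∎

**Lemma 9.** *There is an exchanger $(\tilde b_0,\theta^\circ,\tilde v_0)$ whose leak is orthogonal to all polynomials of degree less than $p$.*

*Proof.* Each of the sets $O\cap\{\pm x_1>\frac12\}$ is connected, and $f$ has integral zero on each. Proposition 10 gives a smooth field $b^\circ$, compactly supported in their union, with divergence $f$. The function $\omega^\circ=b^\circ\cdot\nabla v^\circ$ has integral $-\int v^\circ f=0$.

To cancel the higher moments, choose $d$ disjoint balls in $B\cap\{\frac14<x_1<\frac12,\ x_2>\frac14\}$, where $\Theta^\circ$ is constant. In the $i$th ball, take a compactly supported divergence-free field $b^i$ that equals $e_i$ on a smaller ball $B_i$. One such field is $\partial_j(\eta x_j)e_i-\partial_i(\eta x_j)e_j$, where $j\ne i$ and $\eta$ is a cutoff.

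For any $\psi_i\in C_c^\infty(B_i)$, the choice

$$
\tilde b_0=b^\circ+\sum_ib^i,\qquad\tilde v_0=v^\circ+\sum_i\psi_i
$$

defines an exchanger with leak $\omega^\circ+\sum_i\partial_i\psi_i$. We need

$$
\sum_i\int\psi_i\,\partial_i\pi=\int\omega^\circ\pi\qquad\text{whenever }\deg\pi<p .
$$

Both sides are linear functionals on the finite-dimensional space of these polynomials modulo constants. A polynomial annihilated by the left side for all choices of $(\psi_i)$ has zero gradient. Thus the left side ranges over the whole dual space, and a suitable choice exists. ∎

### C.3 Iteration

Let $(\tilde b_k,\tilde\theta_k,\tilde v_k)$ be the $k$th refinement of this exchanger, with leak $\tilde\omega_k$. For a word $\mathbf a=a_1\cdots a_k$, put $S_{\mathbf a}=S_{a_1}\circ\dots\circ S_{a_k}$. The balls $S_{\mathbf a}(2B)$ with $|\mathbf a|=k$ are disjoint. Their unions decrease with $k$, and their total volume is at most $C4^{-dk}$.

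Since $\tilde\theta_1=\overline\theta$, induction gives

$$
\begin{aligned}
\tilde b_{k+1}-\tilde b_k&=\mu^k\sum_{|\mathbf a|=k}(\tilde b_1-\tilde b_0)\circ S_{\mathbf a}^{-1},\\
\tilde\theta_{k+1}-\tilde\theta_k&=\partial_d^{s-1}\Psi_k,\qquad\Psi_k:=M^{-k}h_k^{s-1}\sum_{|\mathbf a|=k}\Psi\circ S_{\mathbf a}^{-1},\\
\tilde\omega_k&=(\mu L)^k\sum_{|\mathbf a|=k}\tilde\omega_0\circ S_{\mathbf a}^{-1}.
\end{aligned} \tag{12}
$$

The terms of each sum have disjoint supports. Hence, for $0\le j\le s$,

$$
\|\tilde b_{k+1}-\tilde b_k\|_{C^j}\le Ch_k^{\alpha_0-j},\qquad
\|\Psi_k\|_{C^j}\le Ch_k^{s-1+\beta_0-j},\qquad
\|\tilde\omega_k\|_\infty\le Ch_k^{\alpha_0-1}. \tag{13}
$$

In particular, $\tilde b_k$ and $\tilde\theta_k$ are uniformly bounded. By (11), so is $\tilde v_k$, and $0\le\tilde\theta_k\le1$ when $s=1$. Applying (10) $k$ times gives, for $k'\ge k$,

$$
\|\tilde b_{k'}(\tilde\theta_{k'}-\tilde\theta_k)\|_\infty=(\mu/M)^k\,\|\tilde b_{k'-k}(\tilde\theta_{k'-k}-\tilde\theta_0)\|_\infty\le Ch_k^{\alpha_0+\beta_0}. \tag{14}
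$$

### C.4 Proof of Proposition 5

We shrink the exchanger by a factor $\varrho<\frac1{10}$ and connect it to two large return flows, one in each half of $Q$. Let $\hat x$ denote all coordinates except $x_2$. Choose smooth functions as follows.

- The function $\ell(x_2)$ is nondecreasing. It equals $0$ for $x_2\le-\frac12+2\varrho$ and $1$ for $x_2\ge\frac12-2\varrho$.
- The function $\zeta(x_2)$ is compactly supported in $(-\frac12,\frac12)$ and equals $1$ for $|x_2|\le\frac12-\varrho$.
- The function $\xi(x_1)$ is supported in $(-3\varrho,3\varrho)$ and equals $1$ for $|x_1|\le2\varrho$.
- The function $\phi(\hat x)$ is odd in $x_1$ and compactly supported in $(-\frac12,\frac12)^{d-1}\cap\{|x_1|>3\varrho\}$.

For small $\varrho$, we can make $\ell'$ close to $1$ and $\phi$ close to $\operatorname{sgn}x_1$ in $L^2$. We do so until $w:=\phi\,\ell'$ satisfies $\|w-\operatorname{sgn}x_1\|\le\epsilon$. Put

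$$
\Phi=\int_{x_1>0}\phi\,d\hat x,\qquad b^{\rm ret}=-\phi\,\zeta\,e_2,\qquad v^{\rm out}=\xi\,\chi(x_2/\varrho)+(1-\xi)\,\ell .
$$

*Closing the circuit.* For $i,j\in\{0,1\}$, consider the open set of points in $Q\setminus\varrho\Lambda$ near which $(\chi(x_1/\varrho),v^{\rm out})=(i,j)$. It contains the port $\varrho P_{ij}$ and the slab

$$
T_{ij}=\{x\in Q:(2i-1)x_1>\varrho/4,\ \ (2j-1)x_2>\tfrac12-2\varrho\}.
$$

It also contains the segment parallel to $e_2$ from $\varrho p_{ij}$ to $T_{ij}$. Thus the port and the slab lie in one component $V_{ij}$.

The divergence of $b^{\rm ret}+\Phi\varrho^{1-d}\tilde b_k(\cdot/\varrho)$ is $-\phi\zeta'+\Phi\varrho^{-d}f(\cdot/\varrho)$, which does not depend on $k$. It is supported in the four slabs and the four ports. Its integral is $(-1)^{i+j}\Phi$ on $T_{ij}$ and $-(-1)^{i+j}\Phi$ on $\varrho P_{ij}$. By Proposition 10, it is cancelled by the divergence of a field $b^{\rm link}\in C_c^\infty(\bigcup V_{ij})$. Define

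$$
b_k=b^{\rm ret}+b^{\rm link}+\Phi\varrho^{1-d}\tilde b_k(\cdot/\varrho),\qquad
v_k=v^{\rm out}+(\tilde v_k-v^\circ)(\cdot/\varrho).
$$

Choose $\eta\in C_c^\infty(Q)$ with $0\le\eta\le1$ that equals one near the supports of $w$ and of all $b_k$. Set

$$
U_k(x)=\eta(x)\Big[\frac{x_d^{s-1}}{(s-1)!}\big(2\chi(x_1/\varrho)-1\big)+2\varrho^{s-1}\sum_{j<k}\Psi_j(x/\varrho)\Big].
$$

Near those supports, $\theta_k=2\tilde\theta_k(\cdot/\varrho)-1$. The right side equals $\operatorname{sgn}x_1$ for $|x_1|>\varrho$.

*Verification.* We examine the three parts of $b_k$. Near the support of $b^{\rm ret}$, the function $\theta_k$ is locally constant and $v_k=\ell$. Near the support of $b^{\rm link}$, both $\theta_k$ and $v_k$ are locally constant. On $\varrho O$, we have $v_k=\tilde v_k(\cdot/\varrho)$. This proves (P1) and the identity

$$
b_k\cdot\nabla v_k=-w+\omega_k,\qquad\omega_k:=\Phi\varrho^{-d}\tilde\omega_k(\cdot/\varrho).
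$$

Integrating by parts, the left side of (P3) equals $|\langle\omega_k,\psi\rangle|$. By (13), this is at most $Ch_k^{\alpha_0-1}\|\psi\|$. By (12) and Lemma 9, we may also subtract from $\psi$ a polynomial of degree less than $p$ on each ball $\varrho S_{\mathbf a}(2B)$. These balls are disjoint, so Proposition 11 gives

$$
|\langle\omega_k,\psi\rangle|\le C\|\omega_k\|\,h_k^p\|\psi\|_{H^p}\le Ch_k^{p-1+\alpha_0}\|\psi\|_{H^p}.
$$

Interpolation between $L^2(Q)$ and $H^p(Q)$ proves (P3).

Property (P2) follows from (12) and (13), with $\Sigma=\varrho\bigcap_k\bigcup_{|\mathbf a|=k}S_{\mathbf a}(2\overline B)$. Property (P4) holds because $\langle w,\theta_k\rangle=\langle w,\operatorname{sgn}x_1\rangle\ge1-\epsilon$.

Finally, let $s=1$. Then $|\theta_k|\le1$, and $\theta_k=\operatorname{sgn}x_1$ wherever $|x_1|>\varrho$ and $\eta=1$. Taking $\varrho$ small and $\eta=1$ on most of $Q$ gives $\|\theta_k-\operatorname{sgn}x_1\|\le\epsilon$. The difference $\theta_{k'}-\theta_k$ vanishes outside $\varrho\Lambda$, while $b^{\rm ret}$ and $b^{\rm link}$ vanish on that set. Thus (14) completes (P5). ∎

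## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 1(ii)

Apply Proposition 5 with $p=1$, $\alpha_0>\alpha$ and $\beta_0>\beta$. By (P2) and interpolation of Hölder norms, $b_k\to b$ in $C^{0,\alpha}$ and $U_k\to u^*$ in $C^{s-1,\beta}$. Both limits are smooth outside $\Sigma$. Put $\theta=\partial_d^{s-1}u^*$.

By (P1), $\operatorname{div}(b_kF(\theta_k))=0$ for every $F\in C^1(\mathbb R)$. Uniform convergence gives

$$
\operatorname{div}(bF(\theta))=0 . \tag{15}
$$

In particular, $\operatorname{div}b=0$ and $\mathcal Du^*=0$.

Let $v\in L^\infty(Q)$ be a weak-$*$ limit of a subsequence of $(v_k)$. Passing to the limit in (P3), with $t=1$, gives

$$
\langle w,\psi\rangle=\langle v,b\cdot\nabla\psi\rangle\qquad\text{for all }\psi\in H^1(Q). \tag{16}
$$

Suppose that (4) fails. Along a subsequence, we then have $\phi_j\to u^*$ in $L^2$ and $\mathcal D\phi_j\rightharpoonup g$ weakly in $L^2$. On $Q\setminus\Sigma$, the operator has smooth coefficients, so $\mathcal D\phi_j\to\mathcal Du^*=0$ in distributions there. Since $\Sigma$ is null, $g=0$. Applying (16) to $\partial_d^{s-1}\phi_j$ gives

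$$
\langle w,\theta\rangle=\lim_j\langle w,\partial_d^{s-1}\phi_j\rangle=\lim_j\langle v,\mathcal D\phi_j\rangle=0 ,
$$

where the first equality uses $w\in C_c^\infty(Q)$. This contradicts (P4) and proves (4).

By (4), there is $c>0$ such that every $u\in H^s$ with $\|\mathcal Du\|\le\|u^*\|+1$ satisfies $\|u-u^*\|\ge c$. For any kernel, Proposition 1(a) gives, almost surely,

$$
\limsup\|\mathcal D\widehat u\|\le\|\Pi(u^*,0)\|_\rho\le\|u^*\|.
$$

The last claim follows. ∎

### D.2 Proof of Theorem 2

Choose $\alpha_0\in(\alpha,1-\beta)$, and then $\beta_0>\beta$ with

$$
\alpha_0+\beta_0<1<\alpha_0+2\beta_0 .
$$

Apply Proposition 5 with $d=3$, $s=p=1$ and accuracy $\eta=\epsilon/14$. Take $b,\theta,v$ as in Appendix D.1. By (P5), we have $|\theta|\le1$, $\|\theta\|\ge1-\eta$ and $\|\theta-w\|\le2\eta$.

Multiplying $b$ by a large constant and dividing $v$ by the same constant preserves (15) and (16). We may therefore assume that $\|v\|\le\eta^3/3$. Part (i) follows from (15).

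*Proof of (ii).* By (P2) and (P5),

$$
\|\nabla\theta_k\|_\infty\le Ch_k^{\beta_0-1},\qquad\|b(\theta-\theta_k)\|_\infty\le Ch_k^{\alpha_0+\beta_0}.
$$

Since $\operatorname{div}(b\theta)=0$, the difference $e=u_\kappa-\theta_k\in L^2(0,1;H_0^1(Q))$ satisfies

$$
\partial_te+b\cdot\nabla e-\kappa\Delta e=\operatorname{div}\big(b(\theta-\theta_k)+\kappa\nabla\theta_k\big).
$$

Testing with $e$ and using Young's inequality gives

$$
\sup_t\|e(t)\|^2\le\|\theta-\theta_k\|^2+C\kappa^{-1}h_k^{2\alpha_0+2\beta_0}+C\kappa h_k^{2\beta_0-2}.
$$

Choose $k$ so that $h_{k+1}<\kappa^{1/(1+\alpha_0)}\le h_k$. The last two terms are then $O(h_k^{\alpha_0+2\beta_0-1})$, which tends to zero with $\kappa$. Since $\theta_k\to\theta$, this proves (ii).

*Proof of (iii).* Fix $u\in C^1(\overline\Omega)$ and $t\in[0,1]$. Put $R=\|\mathcal Du\|_{L^2(\Omega)}$ and $S=\|u(t)\|+R$. By (5), $\|u(t')\|\le S$ for all $t'$. Choose an interval $I=[t_1,t_2]\subset[0,1]$ of length $\eta^2$ containing $t$.

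Integrating (16) over $I$ gives

$$
\Big|\int_I\langle w,u(t')\rangle\,dt'\Big|
=\Big|\int_I\langle v,\mathcal Du(t')\rangle\,dt'-\langle v,u(t_2)-u(t_1)\rangle\Big|
\le\|v\|(R+2S)\le\eta^3S .
$$

As $\|\theta-w\|\le2\eta$, the average of $\langle\theta,u(t')\rangle$ over $I$ is at most $3\eta S$ in absolute value.

On the other hand, (15) gives $\frac d{dt'}\langle\theta,u(t')\rangle=\langle\theta,\mathcal Du(t')\rangle$. This pairing therefore varies by at most $|I|^{1/2}R=\eta R$ on $I$. Hence

$$
|\langle\theta,u(t)\rangle|\le4\eta\,(\|u(t)\|+R).
$$

Integrate this against the measure $\nu$ from the proof of Corollary 2. Since $u^*$ vanishes on the lateral boundary, every $u\in\mathcal H$ satisfies

$$
|\langle(u^*,0),A_\rho u\rangle_\rho|\le4\eta\,(\|u\|_{L^2(\rho_X)}+R)\le6\eta\,\|A_\rho u\|_\rho .
$$

Thus $\|\Pi(u^*,0)\|_\rho\le6\eta$. Proposition 1(a) and (6) give, almost surely,

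$$
\limsup\ \sup_t\|\widehat u(t)\|\le6\sqrt5\,\eta\le\epsilon .\qquad∎
$$

### D.3 Proof of Theorem 3(ii)

We use finite refinements of every depth, slowing each flow enough to make it $C^{0,\alpha}$.

*The example.* Fix a small $\epsilon>0$. Apply Proposition 5 with $p\ge\tau$, $\alpha_0=1-\beta-\epsilon$ and $\beta_0=\beta+\epsilon/2$. Since $\alpha_0<\alpha$, property (P2) gives

$$
\|b_k\|_{C^{0,\alpha}}\le Ch_k^{\alpha_0-\alpha},\qquad\|U_k\|_{C^{s-1,\beta}}\le C .
$$

For $k\ge1$, choose disjoint cubes $Q_k\subset Q$ of side $\delta_k=(k+1)^{-2}$. Let $T_k$ map $Q_k$ onto $Q$ by a translation and a dilation. Extending by zero, set

$$
b=\sum_{k\ge1}\delta_k^2h_k^{\alpha-\alpha_0}\,b_k\circ T_k,\qquad
u^*=\sum_{k\ge1}\delta_k^{s+1}\,U_k\circ T_k,\qquad
\mathcal D=b\cdot\nabla\partial_d^{s-1}.
$$

The series converge in $C^{0,\alpha}$ and $C^{s-1,\beta}$, respectively. The partial sums satisfy $\operatorname{div}b=0$ and $\mathcal Du^*=0$ by (P1), and so do the limits.

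*Accuracy forces a large norm.* Given $u\in\mathcal H$, put $\tilde u=\delta_k^{-s-1}u\circ T_k^{-1}$ and $\psi=\partial_d^{s-1}\tilde u$. Use (P4), integrate by parts against $w$, and apply (P3) with $t=\tau-s+1$. This gives

$$
\tfrac12\le C\|U_k-\tilde u\|+C\|b_k\cdot\nabla\psi\|+Ch_k^{\tau-s+\alpha_0}\|\tilde u\|_{H^\tau(Q)} .
$$

Undoing the rescaling costs a fixed power of $\delta_k^{-1}$, which is at most $Ch_k^{-\epsilon}$. The middle term also acquires the factor $h_k^{\alpha_0-\alpha}$. Therefore, for all $k\ge1$,

$$
1\le C_1h_k^{-(\alpha+\beta-1+2\epsilon)}\,\mathcal E(u)+C_1h_k^{\tau-\sigma-2\epsilon}\,\|u\|_{\mathcal H}.
$$

Take the smallest $k\ge1$ with $C_1h_k^{\tau-\sigma-2\epsilon}(1+\|u\|_{\mathcal H})\le\frac12$. Consecutive scales differ by the fixed factor $L$, so we obtain

$$
\mathcal E(u)\ge c\,(1+\|u\|_{\mathcal H})^{-\gamma_\epsilon},\qquad\gamma_\epsilon=\frac{\alpha+\beta-1+2\epsilon}{\tau-\sigma-2\epsilon}. \tag{17}
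$$

Since $\frac12-r_*=\frac{\tau-\sigma}{2(\tau-s+\alpha)}$, the number $r'=\gamma_\epsilon(\frac12-r_*)$ tends to $r_*$ as $\epsilon\to0$. Fix $\epsilon$ so that $r'<r$.

*The source condition.* By (7), $\|u_\lambda\|_{\mathcal H}\le C\lambda^{r_*-1/2}$. Then (17) gives $\mathcal E(u_\lambda)\ge c\lambda^{r'}$. By Proposition 1(b), the source condition with exponent $r$ fails.

*The estimator.* Let $\widehat u_\lambda^0$ be the estimator computed at the same sites with noiseless labels. Compare its empirical objective with that of $u_\lambda$ and take expectations. By (7),

$$
\lambda\,\mathbb E\|\widehat u_\lambda^0\|_{\mathcal H}^2\le\mathcal E(u_\lambda)^2+\lambda\|u_\lambda\|_{\mathcal H}^2\le C\lambda^{2r_*}.
$$

PIKS is linear in the labels, so $\widehat u_\lambda^0$ is the conditional expectation of $\widehat u_\lambda$ given the sites. Both $\mathcal E$ and $x\mapsto(1+x)^{-\gamma_\epsilon}$ are convex. Jensen's inequality and (17) give

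$$
\mathbb E\,\mathcal E(\widehat u_\lambda)\ge\mathbb E\,\mathcal E(\widehat u_\lambda^0)\ge c\,\big(1+\mathbb E\|\widehat u_\lambda^0\|_{\mathcal H}\big)^{-\gamma_\epsilon}\ge c\lambda^{r'}\ge c\lambda^r .\qquad∎
$$

## Appendix E. Useful results

**Proposition 10** (Divergence equation; Lee, 2013, Theorem 17.30). *Let $W\subset\mathbb R^d$ be open and connected. Every $g\in C_c^\infty(W)$ with integral zero is the divergence of a field in $C_c^\infty(W;\mathbb R^d)$.*

**Proposition 11** (Bramble and Hilbert, 1970). *Let $V$ be a ball of radius $h$, and let $\psi\in H^p(V)$ for an integer $p\ge1$. There is a polynomial $\pi$ of degree less than $p$ such that $\|\psi-\pi\|_{L^2(V)}\le C_{d,p}\,h^p\|\nabla^p\psi\|_{L^2(V)}$.*
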